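# A Trichotomy for Private Two-Terminal Hypothesis Testing over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two honest-but-curious users observe the two halves of an i.i.d. sample over finite alphabets and wish to test a hypothesis about its distribution. On average, neither should learn more about the other's observations than the true distribution would reveal. We classify all such problems with finitely many disjoint closed hypotheses, and more generally all problems of estimating a continuous functional on a closed family of distributions. Each problem is *trivial* (solvable without setup), *complete* (every sufficiently accurate and private solution yields oblivious transfer), or *intermediate* (it needs a setup, but one too weak for oblivious transfer suffices). A single-letter criterion on Gács–Körner common parts determines the class. All three classes occur for two simple hypotheses on at most three letters. Every nontrivial problem also contains two distributions with different answers that, without setup, can be distinguished only with advantage at most a constant times the privacy error, whatever the number of samples and rounds.

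## I. Introduction

Testing a hypothesis from data held at separate terminals is a classical problem in information theory [1]–[3], where the cost of interest has mostly been communication. Later work asks what the terminals give away about their data in the process, e.g., [4]–[6]. Narayanan, Mishra and Prabhakaran [7] posed this question in the style of secure multiparty computation (MPC): a user who knows the true hypothesis should gain almost nothing more from the protocol. They found the optimal error exponents when the users hold oblivious transfer (OT) correlations. They also proved that equality cannot be tested privately against independence without a setup, and noted that their argument extends to other tests of independence.

We determine which problems need a setup, and for which of them the setup must be as strong as OT. We consider honest-but-curious users and finite alphabets. The hypotheses may be simple or composite, provided that they are disjoint and closed, and we also allow estimation of a continuous functional. Privacy is measured on average, relative to a user who knows the true distribution. For two simple hypotheses, the classification also holds under the stronger pointwise definition of [7].

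We first identify the obstruction to testing without setup, which we call a *locked* set of distributions. A protocol with privacy error $\mu$ distinguishes two members of a locked set with advantage $O(\mu)$, uniformly in the number of samples and rounds (Theorem 2).

Our main result is that there is no other obstruction, and that completeness is governed by a smaller collection of sets, which we call *knots* (Theorem 3). The gap between the two is a third class of problems. A Boolean function whose value goes to both users is either trivial or complete [8], but a test between two simple hypotheses can be neither. We also show that a computationally private protocol for a complete problem implies OT for infinitely many values of the security parameter, in the non-uniform model. So does a constant-round protocol for any nontrivial problem (Theorem 6).

The reduction in [7] uses two random inputs for each user, such that three of the four pairs follow one hypothesis and the fourth follows the other. Such inputs often do not exist. For uniform bits that disagree with probability $0.1$ or $0.9$, a union bound rules them out. We instead embed into the sample a larger finite partial function, made of type classes. Its size does not depend on the number of samples.

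For finite functions, triviality was characterized by Kushilevitz [9] and Beaver [10], and with statistical security in [11], [12]. Completeness was characterized in [8], [13], [14]. Those results concern fixed functions with security on every input. A private test need not compute any prescribed function, and its domain grows with the sample. It may also behave arbitrarily on atypical inputs. We do use ideas from that literature: Lemma 8 is a frontier argument in the manner of [11], and Lemma 9 is a quantitative form of the embedded-OR argument of [8], [13]. The closest computational results are [15], [16].

Andoni et al. [17] construct secure two-party testers from OT under a different privacy definition, and they too generate samples from a fixed input pair to prove lower bounds. Kurri et al. [18] hide the distribution itself from a server, in a client-server model. Neither work addresses the classification given here.

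## II. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite and are treated as disjoint. Total variation distance is written $\|P-Q\|$. A function of a letter acts on a sequence entry by entry. A *rectangle* is a product set.

For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $\Gamma_P$ be the bipartite graph on $\mathcal X\cup\mathcal Y$ whose edges form the support of $P$. For a set $S$ of distributions, let $\Gamma_S$ be the union of their graphs. The map $J_S$ sends each letter to its connected component in $\Gamma_S$. We write $J_P$ for $J_{\{P\}}$. Under $P$, the variable $J_P(X)=J_P(Y)$ is the Gács–Körner common part [19].

Two letters of the same alphabet are *$S$-adjacent* if they have a common neighbour in $\Gamma_P$ for some single $P\in S$. This generates an equivalence relation on each alphabet. We write $F_S(x)$ for the class of $x\in\mathcal X$ and $G_S(y)$ for the class of $y\in\mathcal Y$.

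## III. Problem Statement

A *problem* is a pair $(\mathcal P,g)$, where $\mathcal P$ is a closed set of distributions on $\mathcal X\times\mathcal Y$ and $g:\mathcal P\to\mathbb R$ is continuous. Alice observes $X^n$ and Bob observes $Y^n$, where the pairs are i.i.d. according to an unknown $P\in\mathcal P$. Both want to learn $g(P)$. The problem is a *test* if $g$ is integer valued, in which case its level sets are the hypotheses. The setting of [7] is $\mathcal P=\{P^0,P^1\}$ with $g(P^\theta)=\theta$.

The users have independent private coins and take turns sending messages from countable sets. Each protocol has a finite, but arbitrary, number of rounds. A protocol that uses nothing else is *plain*. Other protocols use a *resource*, such as correlated randomness independent of the sample or calls to a trusted party.

Both users follow the protocol. Their views $V_A,V_B$ consist of everything they see, and their outputs are functions of their views. For every input pair, let $K_A(x^n,y^n)$ and $K_B(x^n,y^n)$ denote the laws of the two views.

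**Definition 1.** A protocol on $n$ samples is an *$(n,\delta,\mu)$-protocol* for $S\subseteq\mathcal P$ if the following hold for every $P\in S$. When $S$ is not mentioned, it is $\mathcal P$.

*Correctness.* Each user's output is within $\delta$ of $g(P)$ with probability at least $1-\delta$.

*Privacy.* There are channels $\mathrm{Sim}^P_A,\mathrm{Sim}^P_B$ such that
$$
\mathbb E_P\|K_A(X^n,Y^n)-\mathrm{Sim}^P_A(X^n)\|\le\mu,\qquad
\mathbb E_P\|K_B(X^n,Y^n)-\mathrm{Sim}^P_B(Y^n)\|\le\mu. \tag{1}
$$

To compare with [7], let $\mu^*$ be the least possible value of the first expectation, and let $L=\mathbb E_P\|\mathsf p(Y^n|V_A)-\mathsf p(Y^n|X^n)\|$. By Bayes' rule, $L$ is the value of that expectation for the simulator $\mathsf p(V_A|X^n)$. Convexity then gives $\mu^*\le L\le 2\mu^*$. By Markov's inequality, (1) is therefore equivalent to the weak privacy of [7, Def. 2] as the errors vanish. The stronger notion of [7, Def. 1], which we call *pointwise privacy*, imposes the requirement conditionally on each value of the user's observation and randomness.

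The simulators know $P$, so privacy protects the samples and not the distribution. Our impossibility and completeness results apply all the more if $P$ must also be hidden within a composite hypothesis. Our protocols do not provide that additional guarantee.

**Definition 2.** A protocol with input bits $(i,j)$ is an *$\eta$-secure AND* if:

- on every input, each user outputs $i\wedge j$ with probability at least $1-\eta$;
- Alice's views on $(0,0)$ and $(0,1)$ are within distance $\eta$;
- Bob's views on $(0,0)$ and $(1,0)$ are within distance $\eta$.

AND is complete for honest-but-curious MPC. More precisely, an efficient protocol with $\mathrm{poly}(\kappa)$ calls to a trusted party for AND realizes OT with statistical error $2^{-\kappa}$ [8], [13].

**Definition 3.** A problem is:

- *trivial* if, for every $\epsilon>0$, it has a plain $(n,\epsilon,\epsilon)$-protocol for some $n$;
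- *complete* if, for every $\eta>0$, there are $\epsilon>0$ and $m$ such that every $(n,\epsilon,\epsilon)$-protocol, for any $n$ and any resource, yields an $\eta$-secure AND through at most $m$ independent executions and plain communication;
- *intermediate* if it is not trivial, but some resource permits $(n,\epsilon,\epsilon)$-protocols for every $\epsilon>0$ and permits no $\frac1{10}$-secure AND, however often it is used.

The three classes are disjoint, since there is no plain $\frac1{10}$-secure AND (Lemma 13).

## IV. Results

The following examples will turn out to be trivial, complete and intermediate, respectively. In each, the two hypotheses have the same marginals.

**Example 1.**

(a) $X$ is a uniform bit, and either $Y=X$ or $Y=1-X$.

(b) $X,Y$ are uniform bits, and are either equal or independent. This is the example of [7].

(c) With rows indexed by $x$ and columns by $y$,
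$$
P^0=\frac14\begin{pmatrix}1&0&0\\1&1&0\\0&0&1\end{pmatrix},\qquad
P^1=\frac14\begin{pmatrix}1&0&0\\0&1&1\\1&0&0\end{pmatrix}.
$$

Suppose the users know that $P\in S$. Under each member of $S$, the class $F_S(X)$ is a function of $Y$, so Alice can disclose it at no cost in privacy. Bob can likewise disclose $G_S(Y)$. Between them, they can then estimate the pair of laws
$$
\sigma_S(P)=\big(P_{F_S(X),\,Y},\ P_{X,\,G_S(Y)}\big).
$$

**Definition 4.** A nonempty set $S\subseteq\mathcal P$ is *locked* if $\sigma_S$ is constant on $S$.

The members of a locked set have the same marginals, and the disclosure above does not help to separate them. Our first theorem says that no other private strategy helps either.

**Theorem 2.** Let $P,P'$ belong to a locked set $S$. There is a constant $C=C(S,P,P')$ with the following property. For every $n$ and every plain protocol satisfying (1) on $S$, the laws of $V_A$ under $P$ and under $P'$ are within distance $C\mu$. The same holds for $V_B$.

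Completeness depends on a second notion.

**Definition 5.** Two nonempty sets $S,T\subseteq\mathcal P$ *cross* if all their members have the same marginals and, under these marginals,
$$
\big(J_S(X),J_T(X)\big)\ \text{ and }\ \big(J_S(Y),J_T(Y)\big)\ \text{ have the same law.} \tag{2}
$$
*Knots* are defined inductively. Every singleton is a knot, and the union of two knots that cross is a knot.

Every knot is finite and locked (Lemma 12). Our main result is the following classification.

**Theorem 3.** A problem $(\mathcal P,g)$ is

(i) trivial, if $g$ is constant on every locked set;

(ii) intermediate, if $g$ is constant on every knot but not on every locked set;

(iii) complete, if $g$ is not constant on some knot.

The intuition for (2) is as follows. Fix $P$ and a value of the sequence $J_P(X^n)$. The typical inputs of the two users that have this value form a rectangle. Unless a private protocol yields OT, it must behave almost identically throughout this rectangle, even on pairs that are very unlikely under $P$. Condition (2) says that the rectangles of two hypotheses meet. The protocol must then treat these hypotheses alike, which produces larger rectangles, and the argument repeats.

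For two simple hypotheses, the criterion compares two matrices.

**Corollary 4.** Consider the test between distinct distributions $P^0$ and $P^1$. It is trivial if their marginals differ. Otherwise, let $M_A$ be the law of $(J_{P^0}(X),J_{P^1}(X))$ and let $M_B$ be the law of $(J_{P^0}(Y),J_{P^1}(Y))$. Regard their supports as bipartite graphs on the same vertex set. The test is

- trivial, if the two graphs have different connected components;
- intermediate, if they have the same components but $M_A\ne M_B$;
- complete, if $M_A=M_B$.

The same classification holds under pointwise privacy.

In Example 1(a), $M_A$ is diagonal and $M_B$ is antidiagonal. In (b), they are equal. In (c),
$$
M_A=\frac14\begin{pmatrix}1&2\\1&0\end{pmatrix},\qquad M_B=\frac14\begin{pmatrix}2&1\\0&1\end{pmatrix},
$$
so both graphs are connected while the matrices differ.

Many natural families have no intermediate problems.

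**Corollary 5.** Suppose that every pair of marginals occurring in $\mathcal P$ occurs in a member whose common part is constant. Then $(\mathcal P,g)$ is trivial if $g(P)$ depends only on $(P_X,P_Y)$, and is complete otherwise.

This covers all families of full support. It also shows that testing a dependent pair against independence is complete, as is estimating $I(X;Y)$ over all distributions on alphabets with at least two letters.

Finally, we consider computationally bounded users. Here *efficient* means computable by circuits of size polynomial in a security parameter $\kappa$. An efficient sequence of plain protocols is *computationally private* if its correctness error tends to zero and, for every $P\in\mathcal P$, the triples $(X^n,Y^n,V_A)$ and $(X^n,Y^n,\mathrm{Sim}_A^P(X^n))$ are computationally indistinguishable, and likewise for Bob. *Infinitely-often OT* is an efficient OT protocol that is correct and secure against honest-but-curious users along a fixed infinite set of values of $\kappa$.

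**Theorem 6.** Infinitely-often OT exists if either

(a) some complete problem has a computationally private protocol, or

(b) some nontrivial problem has a computationally private protocol with a constant number of rounds.

Conversely, if OT exists, then every test has a computationally private protocol.

## V. Proofs

This section gives the main arguments. The supporting lemmas, the corollaries and Theorem 6 are proved in the appendices. We begin with the construction on which all the negative results rest.

**Lemma 7.** Let $S$ be a finite locked set. There are a distribution $\nu$ on a finite set $I$, nonempty sets $\mathcal U\subseteq\mathcal X^I$ and $\mathcal W\subseteq\mathcal Y^I$, and for each $P\in S$ a relation of being *$P$-partners* between $\mathcal U$ and $\mathcal W$, with the following properties.

(a) If $u,w$ are $P$-partners, then every $(u_\ell,w_\ell)$ is an edge of $\Gamma_P$, and $(u_\ell,w_\ell)\sim P$ when $\ell\sim\nu$.

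(b) Every element of $\mathcal U\cup\mathcal W$ has a $P$-partner for every $P\in S$. All elements have the same image under $J_S$.

(c) Let $T\subseteq S$ be locked. Any $u,u'\in\mathcal U$ with $J_T(u)=J_T(u')$ are joined by a chain in which consecutive elements have a common $P$-partner for some $P\in T$. The same holds in $\mathcal W$.

(d) If $T,T'\subseteq S$ cross, then for every $u\in\mathcal U$ there is $w\in\mathcal W$ with $J_T(w)=J_T(u)$ and $J_{T'}(w)=J_{T'}(u)$.

*Description of $\pi^*$.* Given a protocol $\pi$ on $n$ samples, define a protocol $\pi^*$ with inputs $(u,w)\in\mathcal U\times\mathcal W$.

1. Alice draws $R=(\ell_1,\dots,\ell_n)$ i.i.d. from $\nu$ and sends it to Bob.
2. They run $\pi$ on $u_R=(u_{\ell_1},\dots,u_{\ell_n})$ and $w_R=(w_{\ell_1},\dots,w_{\ell_n})$.

Let $d_A(u;w,w')$ be the distance between Alice's views in $\pi^*$ on $(u,w)$ and $(u,w')$. Define $d_B(w;u,u')$ in the same way for Bob. A rectangle $\mathcal A\times\mathcal B$ is *$a$-silent* if both quantities are at most $a$ for all $u,u'\in\mathcal A$ and $w,w'\in\mathcal B$.

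A *$P$-star* is a rectangle with a single element on one side and all its $P$-partners on the other. If $w,w'$ are $P$-partners of $u$, then $(u_R,w_R)$ and $(u_R,w'_R)$ are both i.i.d. samples from $P$. By (1), Alice's view in either case is within $\mu$ of $(R,\mathrm{Sim}^P_A(u_R))$. The same holds for Bob. Thus, if $\pi$ satisfies (1) on $S$,
$$
\text{every star is } 2\mu\text{-silent.} \tag{3}
$$

### A. Proof of Theorem 2

Let $\Pi_{uw}$ denote the law of the transcript on inputs $(u,w)$.

**Lemma 8.** Consider a plain protocol with inputs in a finite set $\mathcal U\times\mathcal W$. Suppose there is a connected graph on $\mathcal U$ such that each edge $\{u,u'\}$ satisfies $\|\Pi_{uw}-\Pi_{u'w}\|\le a$ for some $w$. Suppose the same holds with the users exchanged. Then any two of the laws $\Pi_{uw}$ are within distance $8a(|\mathcal U|+|\mathcal W|)$.

By Lemma 12(c), we may assume that $S$ is finite. The transcript is part of both views. Hence (3) and Lemma 7(b), (c), with $T=S$, show that $\pi^*$ satisfies the hypothesis of Lemma 8 with $a=2\mu$.

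Fix $u$, a $P$-partner $w$ of $u$, and a $P'$-partner $w'$ of $u$. By Lemma 13(b),
$$
d_A(u;w,w')=\|\Pi_{uw}-\Pi_{uw'}\|\le 16(|\mathcal U|+|\mathcal W|)\,\mu .
$$
These two views contain Alice's view in $\pi$ under $P$ and under $P'$, respectively. The argument for Bob is symmetric. ∎

In particular, if $g(P)\ne g(P')$, then a plain $(n,\epsilon,\epsilon)$-protocol with $\epsilon<|g(P)-g(P')|/2$ must satisfy $1-2\epsilon\le C\epsilon$. So the problem is not trivial in cases (ii) and (iii) of Theorem 3.

### B. Proof of Theorem 3 (Completeness)

*Overview.* We start from the stars and repeatedly merge rectangles that meet. At each step, either the merged rectangle is silent or we obtain a secure AND. For a knot, the process ends with all of $\mathcal U\times\mathcal W$, which cannot be silent if $\pi$ is correct.

Let $S$ be a knot containing $P^0,P^1$ with $g(P^0)\ne g(P^1)$, and apply Lemma 7 to $S$. Fix $\eta\in(0,1)$, and put $m(b)=\lceil 2b^{-2}\ln(2/\eta)\rceil$.

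**Lemma 9.** Suppose that $d_A(u_0;w_0,w_1)$ and $d_B(w_0;u_0,u_1)$ are at most $\eta/(2m(b))$, while $d_A(u_1;w_0,w_1)$ or $d_B(w_1;u_0,u_1)$ exceeds $b$. Then $m(b)$ executions of $\pi^*$ yield an $\eta$-secure AND.

*Proof.* By symmetry, assume $d_A(u_1;w_0,w_1)>b$. Choose an event $D$ in Alice's view whose probabilities $p_j$ on inputs $(u_1,w_j)$ satisfy $p_1-p_0>b$.

On input bits $(i,j)$, the users run $\pi^*$ on $(u_i,w_j)$ independently $m=m(b)$ times. Alice announces $1$ if $i=1$ and the frequency of $D$ exceeds $(p_0+p_1)/2$. Otherwise she announces $0$. Both users output this bit.

By Hoeffding's inequality, the error probability is at most $e^{-mb^2/2}\le\eta/2$. When $i=0$, Alice's views for the two values of $j$ are within $m\,d_A(u_0;w_0,w_1)\le\eta/2$. When $j=0$, Bob's views before the announcement are within $\eta/2$, and the announcement is $0$ except with probability $\eta/2$ when $i=1$. His full views are therefore within $\eta$. ∎

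Now list all the stars, and let $s$ be their number. As long as two listed rectangles intersect, replace them by the smallest rectangle containing both. This takes fewer than $s$ steps.

**Claim 10.** The process ends with the single rectangle $\mathcal U\times\mathcal W$.

*Proof.* The final rectangles are disjoint, and each star lies in one of them. For a knot $T\subseteq S$ and $u\in\mathcal U$, let
$$
B_T(u)=\{u':J_T(u')=J_T(u)\}\times\{w:J_T(w)=J_T(u)\}.
$$
By Lemma 7(a), this set contains the $P$-star at $u$ for every $P\in T$. We show, by induction on the construction of $T$, that $B_T(u)$ lies in one final rectangle.

First, the $P$-stars at $u$, for $P\in T$, all lie in one final rectangle $\rho(u)$. This is immediate if $T$ is a singleton. Otherwise $T$ is the union of crossing knots $T_1,T_2$. Each of $B_{T_1}(u)$ and $B_{T_2}(u)$ lies in a final rectangle by induction, and the two sets intersect by Lemma 7(d).

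Next, suppose that $u,u'$ have a common $P$-partner $w$, where $P\in T$. The $P$-star at $w$ meets both $\rho(u)$ and $\rho(u')$, so these rectangles coincide. By Lemma 7(c), $\rho(u')=\rho(u)$ for every row $u'$ of $B_T(u)$. Every column of $B_T(u)$ is a partner of one of these rows, by Lemma 7(a), (b). Hence $B_T(u)\subseteq\rho(u)$.

Finally, $B_S(u)=\mathcal U\times\mathcal W$ by Lemma 7(b). ∎

Define
$$
a_s=\tfrac14,\qquad a_k=\min\Big\{a_{k+1},\ \frac{\eta}{2m(a_{k+1}/2)}\Big\}\quad(0\le k<s).
$$
Choose $\epsilon>0$ smaller than both $a_0/2$ and $|g(P^0)-g(P^1)|/2$. These constants depend only on the problem and on $\eta$. Let $\pi$ be any $(n,\epsilon,\epsilon)$-protocol, with any resource. By (3), the stars are $a_0$-silent.

Suppose that all listed rectangles are $a_k$-silent after $k$ merges, and that the next merge joins two rectangles meeting at $(u_0,w_0)$. Let $(u_1,w_1)$ be any point of the merged rectangle. The points $(u_0,w_0)$ and $(u_0,w_1)$ lie together in one of the two old rectangles, so $d_A(u_0;w_0,w_1)\le a_k$. Likewise $d_B(w_0;u_0,u_1)\le a_k$.

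Apply Lemma 9 with $b=a_{k+1}/2$. Either we obtain an $\eta$-secure AND from at most $m(a_1/2)$ executions, or
$$
d_A(u_1;w_0,w_1)\le b\quad\text{and}\quad d_B(w_1;u_0,u_1)\le b
$$
for every such $(u_1,w_1)$. In the second case, the merged rectangle is $a_{k+1}$-silent by the triangle inequality.

If the first case never occurs, then $\mathcal U\times\mathcal W$ is $\frac14$-silent by Claim 10. But if $w$ is a $P^0$-partner and $w'$ a $P^1$-partner of $u$, correctness gives $d_A(u;w,w')\ge1-2\epsilon>\frac14$. This contradiction proves (iii). ∎

### C. Proof of Theorem 3 (Achievability)

*Overview.* Plain communication reduces any problem to its locked subsets. In case (i), nothing remains to be done on such a subset. In case (ii), one call to a weak trusted party finishes the task.

Fix a resource, possibly none. Call a set $S$ *solvable* if, for every $\epsilon>0$, there is an $(n,\epsilon,\epsilon)$-protocol for $S$ that uses this resource.

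**Lemma 11.** If every closed locked subset of $\mathcal P$ is solvable, then so is every closed $S\subseteq\mathcal P$.

*Proof.* We use downward induction on the total number of classes of $F_S$ and $G_S$, which is at most $|\mathcal X|+|\mathcal Y|$. Regard $\sigma=\sigma_S$ as a linear map into $[0,1]^d$. For $z\in\sigma(S)$, let $S_z=\{P\in S:\sigma(P)=z\}$.

The partitions $F_{S_z},G_{S_z}$ refine $F_S,G_S$. If neither refinement is strict, then $S_z$ is locked. Otherwise the induction hypothesis applies. In both cases $S_z$ has an $(n_z,\epsilon,\epsilon)$-protocol $\pi_z$.

The function $g$ is uniformly continuous, and $\|P^{\otimes n}-Q^{\otimes n}\|\le n\|P-Q\|$. So $\pi_z$ is an $(n_z,2\epsilon,2\epsilon)$-protocol for all members of $S$ close enough to $S_z$, with the simulators of a nearby member of $S_z$. By compactness, there is $r_z>0$ such that this includes every $P\in S$ with $|\sigma(P)-z|_\infty<r_z$. Choose a finite set $Z\subseteq\sigma(S)$ such that the open balls of radius $r_z/2$ around its points cover $\sigma(S)$. Put $r=\min_{z\in Z}r_z/8$. The protocol is as follows.

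1. For $i\le k$, Alice sends $F_S(X_i)$ and Bob sends $G_S(Y_i)$.
2. Bob computes the type of $(F_S(X_i),Y_i)_{i\le k}$, and Alice computes the type of $(X_i,G_S(Y_i))_{i\le k}$. Together these form a vector $\tau\in[0,1]^d$. The user who holds $\tau_j$ announces $\hat\tau_j=r\lfloor\tau_j/r+\xi_j\rfloor$, where the $\xi_j$ are private, independent and uniform on $[0,1]$.
3. The users take the first $z\in Z$ with $|\hat\tau-z|_\infty<r_z/2+2r$ and run $\pi_z$ on fresh samples. If there is no such $z$, they output $0$.

Let $P\in S$ and $\zeta=d/(2r\sqrt k)$. Each coordinate satisfies $\mathbb E|\tau_j-\sigma(P)_j|\le1/(2\sqrt k)$. So, except with probability $\zeta$, we have $|\hat\tau-\sigma(P)|_\infty\le2r$. In that event step 3 finds some $z$, and $|\sigma(P)-z|_\infty<r_z/2+4r\le r_z$. The correctness error is thus at most $2\epsilon+\zeta$.

Alice's simulator computes Bob's messages in step 1 exactly, because $G_S(Y)$ is a function of $X$ under $P$. In step 2, it produces Bob's announcements by rounding $\sigma(P)_j$ in place of $\tau_j$. With the same $\xi_j$, the two roundings differ with probability at most $|\tau_j-\sigma(P)_j|/r$, which contributes at most $\zeta$ in total. In step 3, it uses the simulator of $\pi_z$. The fresh samples are independent of the first two steps, so this contributes at most $2\epsilon+\zeta$.

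Bob's simulator is symmetric. For large $k$, both errors are at most $3\epsilon$. ∎

In case (i), every locked set is solvable without communication, so Lemma 11 proves (i).

For case (ii), call a function of two arguments *rectangular* if all its level sets are rectangles. The *rectangle resource* is a trusted party that evaluates any publicly chosen rectangular function on the users' inputs and announces the value to both. By Lemma 13(c), it permits no $\frac1{10}$-secure AND. It remains to solve a locked set $S$ with this resource, given that $g$ is constant on knots.

Ignore the letters that have probability zero under the common marginals of $S$, and regard each $J_T$ as a partition of the remaining letters. Call a knot $T\subseteq S$ *saturated* if $J_{T'}=J_T$ for every knot $T'$ with $T\subseteq T'\subseteq S$. Every $P\in S$ lies in a saturated knot, namely one with the fewest components among the knots in $S$ that contain $P$. Let $J_1,\dots,J_q$ be the distinct partitions that arise from saturated knots.

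Two knots with the same partition $J$ cross, because $J(X)$ and $J(Y)$ have the same law. Hence $g$ takes a single value $g_i$ on the saturated knots with partition $J_i$. Conversely, two saturated knots that cross have the same partition, since their union is a knot. We may therefore choose $\gamma>0$ such that, for all $i\neq j$,
$$
\big\|\mathsf p\big(J_i(X),J_j(X)\big)-\mathsf p\big(J_i(Y),J_j(Y)\big)\big\|>2\gamma. \tag{4}
$$

*Description of $\Phi$.* Call $x^n$ *typical* if it has positive probability and its type is within $\gamma$ of the common marginal. Define typical $y^n$ in the same way. Let
$$
\Phi(x^n,y^n)=\begin{cases}(i,J_i(x^n))&\text{if }x^n,y^n\text{ are typical and }J_i(x^n)=J_i(y^n),\\[2pt] (x^n,y^n)&\text{if this holds for no }i.\end{cases}
$$
If the first case held for two indices $i\ne j$, the sequences $(J_i(x^n),J_j(x^n))$ and $(J_i(y^n),J_j(y^n))$ would coincide. Their type would then be within $\gamma$ of both laws in (4), which is impossible. So $\Phi$ is well defined. The level set of $(i,c)$ is the product of the sets of typical $x^n$ and typical $y^n$ that $J_i$ maps to $c$. All other level sets are single points. Thus $\Phi$ is rectangular.

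The users call $\Phi$, and output $g_i$ in the first case and $0$ in the second. Let $P$ lie in a saturated knot with partition $J_i$. Under $P$, we always have $J_i(X^n)=J_i(Y^n)$. Except with exponentially small probability, the announced value is therefore $(i,J_i(X^n))$. Each user can compute this value from $P$ and its own observation. Both errors vanish uniformly on $S$, which proves (ii). ∎

*Remark.* If $\mathcal P$ is finite, both errors can be made exponentially small in $n$ in cases (i) and (ii). In step 2 of Lemma 11, let each user announce the nearest of the finitely many possible values of its half of $\sigma(P)$. These announcements equal the true values except with exponentially small probability, and the recursion has bounded depth.

## Appendix A. Some Useful Lemmas

**Lemma 12.** Consider sets of distributions with common marginals, and ignore letters of probability zero.

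(a) $S$ is locked if and only if $F_S$ is constant on the $\Gamma_S$-neighbours of each $y$, and $G_S$ is constant on the $\Gamma_S$-neighbours of each $x$. In that case, two letters of one alphabet with the same value of $J_S$ are joined by a chain of $S$-adjacent letters.

(b) The union of two locked sets that cross is locked. Hence every knot is locked.

(c) Any two members of a locked set lie in a finite locked subset of it.

*Proof.* (a) For $P\in S$, the $\Gamma_P$-neighbours of $y$ lie in a single class $f_P(y)$ of $F_S$. So $F_S(X)=f_P(Y)$ under $P$. Since the marginals are common, the law of $(F_S(X),Y)$ is the same for all $P\in S$ exactly when $f_P$ is. This is the first condition, and the second is symmetric. Under these conditions, $F_S$ is constant on the $\mathcal X$-vertices of every path in $\Gamma_S$, and $G_S$ is constant on its $\mathcal Y$-vertices. This gives the last assertion.

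(b) Let $S,T$ be locked and cross. We verify the condition in (a) for $S\cup T$. Two $\Gamma_S$-neighbours of $y$ have the same $F_S$, and hence the same $F_{S\cup T}$. The same holds for two $\Gamma_T$-neighbours.

Now let $x$ be a $\Gamma_S$-neighbour and $x'$ a $\Gamma_T$-neighbour of $y$. By (2), there is a letter $x''$ with
$$
J_S(x'')=J_S(y)=J_S(x),\qquad J_T(x'')=J_T(y)=J_T(x').
$$
By (a), $F_S(x)=F_S(x'')$ and $F_T(x'')=F_T(x')$. So $F_{S\cup T}(x)=F_{S\cup T}(x')$. The condition on $G_{S\cup T}$ is symmetric. Singletons are locked, so knots are locked by induction.

(c) Keep the two given members and one member for each support that occurs in $S$. This leaves $F_S$ and $G_S$ unchanged. ∎

The next lemma collects standard facts. Part (c) uses the cut-and-paste identity of [20].

**Lemma 13.** Consider a protocol with inputs $(u,w)$ that is plain or uses only the rectangle resource. Include the values announced by the resource in the transcript.

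(a) Each partial transcript $t$ has probability $\Pi_{uw}(t)=\alpha_t(u)\beta_t(w)$, where both factors equal $1$ for the empty transcript. A message from Alice changes only $\alpha$, and a message from Bob changes only $\beta$.

(b) The distance between Alice's views on $(u,w)$ and $(u,w')$ equals $\|\Pi_{uw}-\Pi_{uw'}\|$. The analogous statement holds for Bob.

(c) The protocol is not a $\frac1{10}$-secure AND.

*Proof.* Regard each user's input and coins as one argument. By induction on $t$, the pairs of arguments that produce $t$ form a rectangle, and a message restricts only the sender's side. Let $\alpha_t(u)$ and $\beta_t(w)$ be the probabilities, over the coins, of lying in the two sides. This proves (a). Given $u$ and $t$, the law of Alice's coins does not depend on $w$, which proves (b).

For (c), suppose the protocol is a $\frac1{10}$-secure AND. Privacy puts both $\Pi_{01}$ and $\Pi_{10}$ within $0.1$ of $\Pi_{00}$. Correctness and (b) give $\|\Pi_{10}-\Pi_{11}\|\ge0.8$. Hence $\|\Pi_{01}-\Pi_{10}\|\le0.2$ and $\|\Pi_{00}-\Pi_{11}\|\ge0.7$.

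The quantity $\mathrm{BC}(P,Q)=\sum_t\sqrt{P(t)Q(t)}$ satisfies
$$
1-\|P-Q\|\le \mathrm{BC}(P,Q)\le\sqrt{1-\|P-Q\|^2}.
$$
By (a), $\mathrm{BC}(\Pi_{01},\Pi_{10})=\mathrm{BC}(\Pi_{00},\Pi_{11})$. This gives $0.8\le\sqrt{0.51}$, which is false. ∎

## Appendix B. Converse: Missing Proofs

*Proof of Lemma 7.* Ignore letters of probability zero. Introduce an unknown $Q_P(x,y)$ for each $P\in S$ and each edge $(x,y)$ of $\Gamma_P$, and impose the following equations:

- each $Q_P$ sums to one;
- all the $Q_P$ have the same marginals;
- for each crossing pair $T,T'\subseteq S$, these marginals satisfy (2), with the maps $J_T,J_{T'}$ held fixed.

The equations are linear with integer coefficients, so the rational solutions are dense in the affine space of solutions. The choice $Q_P=P$ is a solution in which every unknown is positive. It therefore lies in a small simplex whose vertices are positive rational solutions. That is,
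$$
P=\sum_{c=1}^{h}\lambda_c\,Q^c_P\qquad\text{for all }P\in S,
$$
where $\lambda$ is a probability vector and each $(Q^c_P)_{P\in S}$ is a positive rational solution. Let $Q_X^c,Q_Y^c$ be the marginals of the $c$-th solution, and let $N$ be a common denominator of all the entries.

Let $I$ consist of $h$ blocks of $N$ positions. Let $\nu$ give mass $\lambda_c/N$ to each position in block $c$. Fix $u^\circ\in\mathcal X^I$ whose $c$-th block has type $Q^c_X$ for every $c$. Define
$$
\begin{aligned}
\mathcal U&=\{u:\text{each block }c\text{ has type }Q^c_X,\text{ and }J_S(u)=J_S(u^\circ)\},\\
\mathcal W&=\{w:\text{each block }c\text{ has type }Q^c_Y,\text{ and }J_S(w)=J_S(u^\circ)\}.
\end{aligned}
$$
Call $u,w$ $P$-partners if their joint type on block $c$ is $Q^c_P$ for every $c$. Property (a) is immediate.

For (b), take $u\in\mathcal U$. In each block $c$, and for each letter $x$, fill the positions where $u$ equals $x$ with $NQ^c_P(x,y)$ copies of each $y$, in any order. The resulting $w$ has the right types and satisfies $J_S(w)=J_S(u)$. So it lies in $\mathcal W$ and is a $P$-partner of $u$. The other direction is symmetric.

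For (c), suppose $J_T(u)=J_T(u')$. Group the entries of $u$ by their block and their value of $J_T$. Then $u'$ is obtained by permuting the entries within each group. A group contains every letter of $\mathcal X$ in its component at least once. Regard the entries as distinct tokens, and join two tokens of a group if their letters are equal or $T$-adjacent. This graph is connected by Lemma 12(a). Swaps along its edges therefore generate all permutations of the group, and they keep the sequence in $\mathcal U$.

Swapping equal letters changes nothing. Suppose that a swap exchanges letters $x\ne x'$ with a common neighbour $y$ in $\Gamma_P$, where $P\in T$. Both $NQ^c_P(x,y)$ and $NQ^c_P(x',y)$ are at least $1$. So the construction in (b) can place $y$ at both positions. The resulting $w$ is a $P$-partner of the sequence both before and after the swap. The argument for $\mathcal W$ is the same.

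For (d), take any $w\in\mathcal W$. By the third group of equations, $(J_T(u),J_{T'}(u))$ and $(J_T(w),J_{T'}(w))$ have the same type on each block. Permute $w$ within blocks so that these two sequences agree. Since $J_S$ is a function of $J_T$, the permuted sequence lies in $\mathcal W$. ∎

*Proof of Lemma 8.* Use the factorization of Lemma 13(a). For a partial transcript $t$, let $\overline\alpha,\underline\alpha$ be the maximum and minimum of $\alpha_t$, and define $\overline\beta,\underline\beta$ likewise. Call $t$ *balanced* if $\underline\alpha\ge\overline\alpha/2$ and $\underline\beta\ge\overline\beta/2$. The empty transcript is balanced. Stop each execution at its first unbalanced prefix, or at its end if there is none. Let $\mathcal T$ be the set of stopped transcripts.

Take a spanning tree of each of the two graphs. Each tree edge comes with two input pairs whose transcript laws are within $a$. Let $\Delta_t$ be the sum, over the edges of both trees, of the absolute difference between the two corresponding probabilities of $t$. The stopped transcript is a function of the full transcript, so
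$$
\sum_{t\in\mathcal T}\Delta_t\le2a(|\mathcal U|+|\mathcal W|). \tag{5}
$$
Each tree contains a path from a maximizer to a minimizer of the corresponding factor. Hence
$$
\Delta_t\ge(\overline\alpha-\underline\alpha)\,\underline\beta+\underline\alpha\,(\overline\beta-\underline\beta). \tag{6}
$$

Fix two input pairs. We bound the contribution of the full transcripts extending $t\in\mathcal T$ to the $\ell_1$ distance between their transcript laws.

If $t$ is balanced, then it is itself a full transcript. By (6), it contributes at most
$$
\overline\alpha\,\overline\beta-\underline\alpha\,\underline\beta=(\overline\alpha-\underline\alpha)\overline\beta+\underline\alpha(\overline\beta-\underline\beta)\le2\Delta_t.
$$

If $t$ is unbalanced, its last message changed only one factor, so exactly one of the two balance conditions fails. Then (6) gives $\Delta_t\ge\overline\alpha\,\overline\beta/4$. The extensions of $t$ contribute at most $2\overline\alpha\,\overline\beta\le8\Delta_t$.

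Summing over $\mathcal T$, halving, and applying (5) proves the lemma. ∎

The unbalanced case is where plainness is used. A call to the rectangle resource can change both factors at once.

## Appendix C. Corollaries: Missing Proofs

*Proof of Corollary 4.* Let $S=\{P^0,P^1\}$. If the marginals differ, then $S$ is not locked. Suppose that they agree. By (2), $S$ is a knot exactly when $M_A=M_B$.

Each letter $x$ determines an edge of the graph of $M_A$. Two letters have the same $F_S$ exactly when their edges lie in the same component. The $\Gamma_{P^\theta}$-neighbours of $y$ determine edges at the vertex $J_{P^\theta}(y)$. So the first condition of Lemma 12(a) says that each edge of $M_B$ has both ends in one component of $M_A$. The second condition says the same with $M_A$ and $M_B$ exchanged. Thus $S$ is locked exactly when the components agree, and Theorem 3 gives the classification.

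Pointwise privacy implies (1) up to a factor of $2$ in the error, so nontriviality and completeness carry over to it. For the two positive statements, Markov's inequality shows that it suffices to bound the expectations in (1) by $O(n^{-1/2})$, conditionally on each value of the user's observation and coins.

We use the following observation. Given $X^n=x^n$ and $\theta$, the $Y_i$ are independent, so each entry of the joint type has variance at most $1/(4n)$. Suppose that Bob announces a bit whose probability of being $1$ is a Lipschitz function of the joint type. Evaluating this function at the conditional mean of the type then simulates the bit with error $O(n^{-1/2})$, uniformly in $x^n$. The same holds with the users exchanged.

If $S$ is not locked, assume by symmetry that some value of $(F_S(X),Y)$ has different probabilities $p_0,p_1$ under the two hypotheses. Alice sends $F_S(X^n)$, which is a function of $Y^n$ under each hypothesis. Bob draws a private threshold uniformly from the middle third of the interval between $p_0$ and $p_1$. He compares the frequency of that value with the threshold and announces his decision. The correctness error is exponentially small, and the observation applies to his announcement.

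If $S$ is locked but is not a knot, use the function $\Phi$ of Section V-C. The saturated knots are now the two singletons. Each user first draws a private threshold uniformly from $[\gamma/2,\gamma]$ and announces whether its type is within that distance of the common marginal. The users call $\Phi$ only if both say yes, and output $0$ otherwise. The observation applies to the two announcements. Whenever $\Phi$ is called under $P^\theta$, it returns the index of $P^\theta$ together with $J_{P^\theta}(X^n)=J_{P^\theta}(Y^n)$. So the call adds no privacy error. The correctness error is again exponentially small. ∎

*Proof of Corollary 5.* If $g$ depends only on the marginals, it is constant on every locked set.

Otherwise, take $P,P'$ with the same marginals and $g(P)\ne g(P')$. Let $P^*$ have these marginals and a constant common part. For any set $T$ with these marginals that contains $P^*$, the map $J_T$ is constant on the letters of positive probability. Such a set crosses every singleton $\{Q\}$ with these marginals, since $J_Q(X)$ and $J_Q(Y)$ have the same law. Hence $\{P^*,P\}$ and then $\{P^*,P,P'\}$ are knots, and the problem is complete. ∎

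## Appendix D. Computational Privacy: Missing Proofs

*Proof of Theorem 6.* Take a set $S$ on which $g$ is not constant, which is a knot in case (a) and a finite locked set in case (b). Construct $\pi^*$ as in Section V, sampling from $\nu$ to within $2^{-\kappa}$. Say that $d_A$ or $d_B$ is *negligible* if the two views concerned are computationally indistinguishable. Call a rectangle *silent* if this holds throughout it.

Every star is silent. To see this, let $u,w$ be $P$-partners. Given $(u_R,w_R)$, the sequence $R$ is independent of the view in $\pi$, and it can be resampled efficiently, one index at a time. So $(R,V_A)$ is indistinguishable from $(R,\mathrm{Sim}^P_A(u_R))$, which does not depend on $w$. On the other hand, $\mathcal U\times\mathcal W$ is not silent, because Alice's output serves as a distinguisher.

Lemma 9 has the following analogue. Suppose that $d_A(u_0;w_0,w_1)$ and $d_B(w_0;u_0,u_1)$ are negligible, but $d_A(u_1;w_0,w_1)$ or $d_B(w_1;u_0,u_1)$ is not. Then some efficient distinguisher has advantage greater than $\kappa^{-c}$ on an infinite set of values of $\kappa$. Use it as the event $D$ in Lemma 9, with $m=\kappa^{2c+1}$. On that set the correctness error is at most $e^{-\kappa/2}$, and a hybrid argument over the $m$ executions gives both privacy conditions for AND.

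This AND protocol has efficient simulators. A user with input $0$ is simulated by an execution on $(0,0)$, and a user with input $1$ learns the other input from the output. The reduction of OT to AND, together with the composition theorem for honest-but-curious protocols [21], now gives infinitely-often OT.

For (a), follow the merging process of Claim 10. It has a constant number of steps, begins with silent rectangles, and ends with a rectangle that is not silent. So at some step two silent rectangles merge into one that is not. As in Section V-B, that step supplies $u_0,u_1,w_0,w_1$ to which the analogue applies.

For (b), include all of a user's coins in its view from the start. Truncate $\pi^*$ after the least number of messages for which $\mathcal U\times\mathcal W$ is not silent. Such a number exists because the number of rounds is constant, and it is positive. Suppose that Alice sends the last message of the truncated protocol. Her view is an efficient function of her previous view, so every $d_A$ is negligible. Hence some $d_B(w_1;u,u')$ is not.

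Join $u$ to $u'$ by a chain from Lemma 7(c). For some consecutive elements $u_0,u_1$, the quantity $d_B(w_1;u_0,u_1)$ is not negligible. These elements have a common $P$-partner $w_0$, and $d_B(w_0;u_0,u_1)$ is negligible because stars remain silent under truncation. The analogue of Lemma 9 therefore applies to the truncated protocol.

For the converse, note that the hypotheses of a test are disjoint compact sets. The hypothesis nearest to the joint type of $n=\kappa$ samples is therefore correct except with exponentially small probability. There are polynomially many joint types, so this rule has polynomial-size circuits. Given OT, every such circuit can be evaluated securely against honest-but-curious users [21]. Giving the output $g(P)$ to the simulators of that evaluation establishes privacy. ∎
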